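# Lag Augmentation in VARs with Many Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lag augmentation is meant to make Granger causality tests indifferent to unit roots. We ask how many unit roots it can absorb. For a Gaussian cointegrated VAR($p$) with $K=o(T)$ series, $N$ unit roots and no sparsity, we derive an expansion of the least squares estimator with an explicit bias of order $K/T$. The lag-augmented test is valid when $K=o(\sqrt T)$, and this is sharp: when $N$ is of order $\sqrt T$, its null limit can be noncentral $\chi^2$ for every fixed number of extra lags. Doubling the lag length of all series removes the effect of the stable roots, but not that of the unit roots. Augmenting only the causing variable can fail where full augmentation works. A jackknife restores validity for $K=o(T^{2/3})$. Without augmentation or cointegration, the Wald statistic tends to $\chi^2_{p-1}+2\chi^2_1$ when $K\to\infty$ and $K=o(\sqrt T)$.

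## 1. Introduction

This paper derives the limit distribution of least squares Granger causality tests when the number of stochastic trends in a vector autoregression (VAR) grows with the sample size. In fixed dimension, unit roots can give the Wald statistic a nonstandard limit (Sims et al., 1990; Toda and Phillips, 1993). The usual remedy is to estimate more lags than are tested (Toda and Yamamoto, 1995; Dolado and Lütkepohl, 1996). The limit is then $\chi^2$, whatever the number of unit roots.

Hecq, Margaritella and Smeekes (2023), hereafter HMS, bring this remedy to large systems. Like Bauer and Maynard (2012), they add lags of the causing variable only, and they choose the controls by double selection. Their theory lets the number of retained integrated controls grow under high-level conditions, which they verify when that number is fixed. Their algorithm, however, may retain up to $T/2$ controls per selection step. This raises a question that comes before selection: how many unit roots can lag augmentation absorb, and does it matter which variables receive the extra lags?

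The answer is easiest to see in a VAR(1) with coefficient matrix $A_1$ and $N$ unit roots, estimated with two lags. We show that the entries of $\hat A_1-A_1$ are centred at those of
$$-\frac1T\big\{\operatorname{tr}(A_1)\,I+N\,\mathcal P\big\},\tag{1}$$
where $\mathcal P$ maps the innovation vector to its permanent component. The first term is diagonal and does not affect a test of non-causality. The second is due to the unit roots alone and is generally not diagonal. It is as large as the standard error once $N$ is of order $\sqrt T$, and further lags leave it unchanged. We obtain the corresponding formula for every lag order, cointegration rank and fixed pattern of augmentation.

It is known that least squares bias grows with the dimension. Nicholls and Pope (1988) give the bias for stable VARs. Abadir et al. (1999) relate it to the dimension and the sum of the roots in nonstationary ones; see also the comment by Doornik et al. (2003). Kurozumi and Yamamoto (2000) jackknife the lag-augmented estimator. These results keep the dimension fixed, so the bias does not enter the limit of the augmented test.

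With growing dimension, the closest work is Mikusheva and Sølvsten (2024), who find a first-order bias in regressions with many weakly exogenous regressors. Their errors feed back into the regressors for finitely many periods, which excludes the permanent feedback behind the second term of (1). Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) allow many unit roots, but study the canonical correlations used in cointegration tests. To our knowledge, the bias formula and the limit laws below are new.

Section 2 sets up the model and describes the bias. Section 3 states the results for the augmented test, and Section 4 applies them to two examples. Section 5 treats the test without augmentation, and Section 6 concludes. All proofs are in Appendix A.

As for notation, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\iota_i$ for the $i$-th unit vector and $\mathbf 1$ for a vector of ones. The positive constants $c$ and $C$ do not depend on $T$. All limits hold along arbitrary sequences of models satisfying the stated assumptions.

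## 2. Granger Causality Tests with Many Stochastic Trends

### 2.1 The Model and the Lag-Augmented Test

Let $z_t=(y_t,x_t,w_t')'\in\mathbb R^K$ follow
$$z_t=A_1z_{t-1}+\dots+A_pz_{t-p}+u_t,$$
where $p$ is fixed, while $K$ and the parameters may depend on $T$. The error correction form is
$$\Delta z_t=\alpha B'z_{t-1}+\sum_{j=1}^{p-1}\Phi_j\Delta z_{t-j}+u_t,\qquad \Phi_j=-\sum_{i>j}A_i .$$
Here $\alpha$ and $B$ are $K\times(K-N)$ matrices of full column rank, $B'B=I$, and $0\le N\le K$. The vector stacking $B'z_{t-1},\Delta z_{t-1},\dots,\Delta z_{t-p+1}$ follows a VAR(1). Call its coefficient matrix $F_0$.

**Assumption 1.**

(a) The $u_t$ are i.i.d. $\mathcal N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[c,C]$, and $\|A_j\|\le C$.

(b) For a fixed $\bar\phi\in(0,1)$ and all $j$, $\|F_0^j\|\le C\bar\phi^j$. The processes $B'z_t$ and $\Delta z_t$ are the stationary solutions.

(c) $K=o(T)$.

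Part (b) is a uniform version of the usual I(1) condition. The starting value of the trends is unrestricted.

We regress $y_t$, $t=1,\dots,T$, on a constant and
$$r_t=(z_{i,t-j}:\ i\le K,\ 1\le j\le p_i),\qquad p\le p_i\le q,$$
with $q$ fixed. Toda and Yamamoto take $p_i=p+d$ for all $i$. HMS take $p_2=p+d$ and $p_i=p$ otherwise. We call the regression *lag-augmented* if $p_2>p$.

The regression error is $e_t=u_{1t}$, with variance $\sigma^2$. Let $\theta$ be the coefficient of $r_t$ and $\hat\theta$ its least squares estimator. Let the selection matrix $J$ extract the coefficients $\beta=J'\theta$ of $x_{t-1},\dots,x_{t-p}$. We test $H_0:\beta=0$ with
$$\mathrm{Wald}=T\hat\beta'\hat V^{-1}\hat\beta,$$
where $\hat V/T$ is the usual covariance estimate and $\hat\sigma^2$ is the mean squared residual. Since $\mathrm{LM}=\mathrm{Wald}/(1+\mathrm{Wald}/T)$, our conclusions also apply to the LM test.

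### 2.2 Two Sources of Bias

Choose a $K\times N$ matrix $Q$ with $Q'\alpha=0$ and $Q'\Sigma Q=I$. Split the regressors into
$$s_t=Q'\Big(z_{t-1}-\sum_{j<p}\Phi_jz_{t-1-j}\Big)=D_sr_t,\qquad \zeta_t=\big(B'z_{t-1};\ \Delta z_{i,t-j}:1\le j<p_i\big)=D_\zeta r_t .$$
The first block is an exact random walk, since $s_{t+1}-s_t=\eta_t:=Q'u_t\sim\mathcal N(0,I_N)$. The second is a stationary VAR(1), $\zeta_{t+1}=F\zeta_t+Hu_t$, with covariance matrix $\Omega$.

Split the error into a permanent and a transitory part:
$$e_t=\lambda'\eta_t+e_t^\perp,\qquad \lambda=Q'\Sigma\iota_1 .$$
The permanent part equals $\omega'u_t$ with $\omega=Q\lambda$, and its variance share is $R^2=|\lambda|^2/\sigma^2$. We say that $y$ *does not error-correct* if the first row of $\alpha$ is zero. In that case $\omega=\iota_1$, $e_t^\perp=0$ and $R^2=1$.

The estimator will be centred at $\theta-b/T$, where $b=b^S+Nb^U$ and
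$$b^S=D_\zeta'\Omega^{-1}\sum_{j\ge1}\operatorname{tr}(F^j)\,\mathbb E(\zeta_te_{t-j}),\qquad b^U=2D_s'\lambda+D_\zeta'\Omega^{-1}\sum_{j\ge1}\mathbb E(\zeta_te^\perp_{t-j}).\tag{2}$$
The term $b^S$ comes from the stable roots and $Nb^U$ from the unit roots. To evaluate (2), note that $D_\zeta'\Omega^{-1}\mathbb E(\zeta_tX)$ is the coefficient vector, in terms of $r_t$, of the linear projection of $X$ on $\zeta_t$.

**Remark 1.** Regressing standard white noise on $N$ unrelated random walks gives an explained sum of squares near $N$. If the noise drives one of the walks, the sum is near $2N$ (Lemma A.3). The same doubling makes the mean of Johansen's trace statistic close to $2N^2$ (Doornik, 1998; Onatski and Wang, 2018). The two parts of $e_t$ are therefore overfitted by different amounts, and the difference can load on $x$.

## 3. Theoretical Properties

Our main result is the following expansion. By "bias" we always mean its deterministic term.

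**Theorem 1.** *Under Assumption 1, for every deterministic sequence $a$ with $|a|\le C$,*
$$a'(\hat\theta-\theta)=a'D_\zeta'\Omega^{-1}\frac1T\sum_{t=1}^T\zeta_te_t-\frac{a'b}{T}+O_p(\epsilon_T),\qquad \epsilon_T=\frac{K^{3/4}}{T}+\Big(\frac KT\Big)^{3/2},$$
*and $|b|\le CK$.*

The remainder is $o_p(T^{-1/2})$ if $K=o(T^{2/3})$, and it is $o_p(K/T)$ whenever $K\to\infty$. To state the consequences for the test, put
$$V=\sigma^2J'D_\zeta'\Omega^{-1}D_\zeta J,\qquad \nu_T=b'JV^{-1}J'b/T .$$

**Theorem 2.** *Let Assumption 1 and $H_0$ hold, and let $p_2>p$.*

*(a) If $K=o(T^{2/3})$ and $\nu_T\to\nu<\infty$, then $\mathrm{Wald}\xrightarrow{d}\chi^2_p(\nu)$, the $\chi^2_p$ law with noncentrality $\nu$. In particular, $\mathrm{Wald}\xrightarrow{d}\chi^2_p$ whenever $K=o(\sqrt T)$.*

*(b) If $K/\sqrt T\to\infty$ and $|J'b|\ge cK$, then $\mathrm{Wald}\xrightarrow{p}\infty$.*

The next theorem shows which part of the bias extra lags can remove.

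**Theorem 3.** *Let Assumption 1 and $H_0$ hold.*

*(a) If $y$ does not error-correct, then $J'b^U=0$ for every choice of the $p_i$.*

*(b) If $p_i\ge2p$ for all $i$, then $J'b^S=0$ and*
$$(J'b)_k=N\,\omega'(I-A_1-\dots-A_{k-1})\,\iota_2,\qquad k=1,\dots,p .$$

Once all lag lengths are doubled, the bias of $\hat\beta$ no longer depends on them. Its first entry is $-N\omega_2/T$, where $\omega_2$ is the weight of the innovation of $x$ in the permanent part of the innovation of $y$. Thus augmentation removes the bias due to the stable roots and leaves the bias due to the unit roots.

Since $b$ does not depend on the length of the sample, it can be removed without knowing $N$. Let $T$ be even, and let $\hat\beta^{(1)},\hat\beta^{(2)}$ be the estimates from the two halves of the sample, each with its own constant. The jackknife estimator, applied to lag-augmented VARs of fixed dimension by Kurozumi and Yamamoto (2000), is
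$$\tilde\beta=2\hat\beta-\tfrac12\big(\hat\beta^{(1)}+\hat\beta^{(2)}\big).$$

**Theorem 4.** *Let Assumption 1 hold with $K=o(T^{2/3})$ and $p_2>p$. Then $\sqrt T\,\hat V^{-1/2}(\tilde\beta-\beta)\xrightarrow{d}\mathcal N(0,I_p)$.*

The correction uses the ordinary standard errors and costs no asymptotic variance.

## 4. Two Examples

In both examples $e_t$ and $u_{2t}$ have unit variance and a fixed correlation $\rho\ne0$.

**Example 1 (every fixed augmentation fails).** Let $y_t=e_t$, and let $(x_t,w_t')'$ be a random walk, so that $N=K-1$. Let $e_t-\rho u_{2t}$ be independent of the innovations of the walk. Take any $p$ and any lag pattern with $p_2>p$.

Here $F$ is nilpotent, so $b^S=0$. Also $\lambda's_t=\rho x_{t-1}$. For $j\le p$, the variable $e^\perp_{t-j}=y_{t-j}-\rho\Delta x_{t-j}$ lies in the span of $\zeta_t$. For $j>p$, its projection involves only innovations dated $t-j$, and hence none of the tested lags. Therefore
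$$J'b=(N\rho,0,\dots,0)'.$$
By Theorem 2(b), the test rejects the true null with probability tending to one throughout the range $\sqrt T\ll N\ll T$.

If $w$ is independent of $(y,x)$, then $a'Va=(1-\rho^2)^{-1}\sum_{k\le p}(a_k-a_{k+1})^2$ with $a_{p+1}=0$. This gives
$$\nu_T=p\,\rho^2(1-\rho^2)\,N^2/T .$$
For $p=1$, $\rho=0.7$ and $T=400$, the noncentral law gives a nominal 5% test a rejection probability of about 17% at $N=40$ and 70% at $N=100$. These are values of the asymptotic formula, not simulation results.

**Example 2 (it matters which variables are augmented).** Let $p=1$, and let $y$ and $x$ be random walks. Let $w$ consist of independent AR(1) series with coefficient $\phi$, $0<|\phi|<1$, independent of $(y,x)$. Theorem 3(a) gives $J'b^U=0$.

If only $x$ is augmented, the projection of $e_{t-1}$ on $\zeta_t$ is $\rho\Delta x_{t-1}$, and the projections of earlier errors do not involve $x_{t-1}$. Hence $J'b=(K-2)\phi\rho$, and the test fails once $K$ is of order $\sqrt T$. If all variables are augmented, Theorem 3 gives $J'b=0$. The regression with at least twice as many lags of the controls thus yields a valid test for all $K=o(T^{2/3})$.

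**Remark 2.** In Example 1, take $p=2$ and let $u_{2t}$ have nonzero partial correlation with the innovation of each control. Then both lags of every control enter the population first-stage regression of HMS. Their infeasible second stage, with a constant and the lags of $y$ included, is the regression studied here. Their $\chi^2$ limit therefore cannot extend to order $\sqrt T$ active controls, even with perfect selection.

**Remark 3.** Both simulation designs of HMS are VARs in first differences. No variable error-corrects, so Theorem 3(a) makes the unit root bias of the tested coefficients zero. Designs of this type cannot reveal the failure in Example 1.

## 5. Testing without Augmentation

Ohanian (1988) found by simulation that adding one unrelated random walk to a VAR distorts causality tests. In fixed dimension, the nonstandard part of the limit is a functional of Brownian motion (Toda and Phillips, 1993). With many trends it becomes the square of a normal variable, but with an inflated variance.

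Let $h=D_sJ\mathbf 1$, and let $\varrho_T$ be the correlation between $h'\eta_t$ and $e_t$.

**Theorem 5.** *Let Assumption 1 and $H_0$ hold with $p_2=p$, $N\to\infty$ and $K=o(\sqrt T)$. Suppose that $x$ enters no cointegrating relation, that is, $B'\iota_2=0$.*

*(a) If $\sqrt N\varrho_T\to\mu\in\mathbb R$ and $R^2\to R_\infty^2$, then*
$$\mathrm{Wald}\xrightarrow{d}\chi^2_{p-1}+\Big(\sqrt{1+R^2_\infty}\;\mathcal Z-\mu\Big)^2,$$
*where $\mathcal Z$ is standard normal and independent of the first term.*

*(b) If $\sqrt N|\varrho_T|\to\infty$, then $\mathrm{Wald}\xrightarrow{p}\infty$.*

*(c) If $y$ does not error-correct, then $\mathrm{Wald}\xrightarrow{d}\chi^2_{p-1}+2\chi^2_1$.*

Part (c) covers every system without cointegration, and its limit has no nuisance parameters. For $p=1$ the $t$-ratio tends to $\mathcal N(0,2)$, so the nominal 5% test has asymptotic size 16.6%.

## 6. Conclusion

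A fixed number of extra lags protects a Granger causality test in systems of $o(\sqrt T)$ series, and order $\sqrt T$ unit roots suffice to defeat it. Beyond that point, the validity of the test depends on the cointegration structure that augmentation was meant to make irrelevant. The bias is explicit, and the jackknife removes it for $K=o(T^{2/3})$.

The results require Gaussian innovations, bounded lag lengths, and roots that are either exactly one or uniformly stable. They do not cover I(2) variables, near-unit roots or the randomness of a selection step. We do not claim that the exponent $2/3$ is sharp.

## Appendix A. Main Theoretical Results

### A.1 Preliminary Lemmas

Let $Z,U,E,e$ have rows $\zeta_t',u_t',\eta_t',e_t$ for $t=1,\dots,T$. Let $S$ have rows $\tilde s_t'$, where $\tilde s_t=s_t-T^{-1}\sum_{j=1}^Ts_j$. Put $G=S'S$, let $P$ project on the columns of $(\mathbf 1,S)$, and let $M=I-P$. If $s_t$ or $\zeta_t$ is empty, the corresponding terms are omitted. The matrix $U^\perp=U-EQ'\Sigma$ is independent of $E$, and $e=E\lambda+e^\perp$ with $e^\perp=U^\perp\iota_1$.

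Let $M_0=I-\mathbf 1\mathbf 1'/T$, and let $L$ be the strictly lower triangular matrix of ones. Then
$$S=M_0LE,\qquad L+L'=\mathbf 1\mathbf 1'-I.\tag{A.1}$$
The columns of $S$ are i.i.d. $\mathcal N(0,\Lambda)$, where $\Lambda$ is the pseudo-inverse of $\nabla'\nabla$ and $\nabla$ is the $(T-1)\times T$ difference matrix. The nonzero eigenvalues of $\Lambda$ are
$$\tau_k=\frac{1}{4\sin^2(\pi k/2T)}\in\Big[\frac{T^2}{\pi^2k^2},\frac{T^2}{4k^2}\Big],\qquad 1\le k<T .$$
Hence $G=\sum_k\tau_kg_kg_k'$ and $S'\Lambda S=\sum_k\tau_k^2g_kg_k'$, with $g_k$ i.i.d. $\mathcal N(0,I_N)$.

We use three standard facts.

**(F1)** For a standard Gaussian vector $\xi$,
$$\mathbb P(|\xi'\mathcal B\xi-\operatorname{tr}\mathcal B|>t)\le2\exp\{-c\min(t^2/\|\mathcal B\|_F^2,\ t/\|\mathcal B\|)\}$$
(Rudelson and Vershynin, 2013). Suppose $Y$ is $k\times k$ and, for all unit vectors $a_1,a_2$, $a_1'Ya_2$ is such a form with $\|\mathcal B\|\le b_1$ and $\|\mathcal B\|_F\le b_2$. A union bound over a $1/4$-net then gives $\|Y-\mathbb EY\|=O_p(kb_1+\sqrt k\,b_2)$.

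**(F2)** The least singular value of a $k_1\times k_2$ standard Gaussian matrix, $k_1\ge k_2$, is at least $\sqrt{k_1}-\sqrt{k_2}-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Suppose the law of an $N\times N$ matrix $Y$ is invariant under orthogonal conjugation and $\|Y\|=O_p(b_1)$. Then $a_1'Ya_2=a_1'a_2\operatorname{tr}(Y)/N+O_p(b_1/\sqrt N)$ for deterministic unit vectors. This follows by conjugating with an independent Haar matrix and applying Chebyshev's inequality given $Y$.

**Lemma A.1.** *We have $\|F^j\|\le C\bar\phi^j$, and the eigenvalues of $\Omega$ lie in $[c,C]$. The square matrix $(D_s',D_\zeta')'$ is invertible and has bounded norm.*

*Proof.* The matrix $F$ is bounded and block triangular. Its diagonal blocks are $F_0$ and a shift whose $q$-th power is zero. This gives the bound on $F^j$. As $H$ is bounded, it also gives the upper bound on $\Omega=\sum_{j\ge0}F^jH\Sigma H'F'^j$.

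Given the past up to $t-q-1$, the vector $(u_{t-1},\dots,u_{t-q})$ is an invertible affine function of $(z_{t-1},\dots,z_{t-q})$ with bounded linear part. The conditional covariance of $r_t$ is therefore at least $cI$. The map $D_\zeta$ consists of differencing, which has a bounded inverse when $z_{t-1}$ is retained, followed by a matrix with orthonormal rows. Thus $\Omega\succeq cD_\zeta D_\zeta'\succeq cI$.

Finally, suppose $D_s'a_1+D_\zeta'a_2=0$. Then $a_1'(s_t-s_1)$ has variance bounded in $t$, so $a_1=0$, and then $a_2=0$. The norm bound follows from the definitions. ∎

**Lemma A.2.**

*(a) $\|Z'Z/T-\Omega\|$, $\|Z'U/T\|$ and $\|U'U/T-\Sigma\|$ are $O_p(\sqrt{K/T})$.*

*(b) $\|G^{-1}\|=O_p(N/T^2)$ and $\|PE\|=O_p(\sqrt N)$.*

*(c) $\|PU\|$ and $\|PZ\|$ are $O_p(\sqrt K)$.*

*Proof.* (a) For a unit vector $a$, the $T$-vector $(Z,U)a$ is Gaussian with uniformly summable autocovariances. Its covariance matrix therefore has bounded norm. Apply (F1) with $b_1=C$ and $b_2=C\sqrt T$.

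(b) We have $G\succeq\tau_{9N}\sum_{k\le9N}g_kg_k'$. The first bound follows from (F2) if $N\to\infty$, and from almost sure invertibility if $N$ is bounded. Eigenvalue bounds of this kind appear in Wijler (2022) and Mei and Shi (2022).

Let $P_1$ project on the first $9N$ eigenvectors of $\Lambda$, and let $P_2=M_0-P_1$. Then $\|G^{-1/2}S'P_1E\|\le\|P_1E\|=O_p(\sqrt N)$. Also $S'P_2E=E'L'P_2E$, where
$$\|P_2L\|\le CT/N,\qquad\|P_2L\|_F\le CT/\sqrt N,\qquad\operatorname{tr}(P_2L)=-\tfrac12\operatorname{tr}P_2$$
by the bounds on $\tau_k$ and (A.1). So (F1) gives $\|S'P_2E\|=O_p(T)$, and hence $\|G^{-1/2}S'E\|=O_p(\sqrt N)$. The projection on the constant contributes $|E'\mathbf 1|/\sqrt T=O_p(\sqrt N)$.

(c) Conditioning on $E$ gives $\|PU^\perp\|=O_p(\sqrt K)$, which with (b) bounds $PU$. For $Z$ we use the Beveridge–Nelson device (Phillips and Solo, 1992). Since $(I-F)\zeta_t=Hu_t-(\zeta_{t+1}-\zeta_t)$, summation by parts gives
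$$(I-F)Z'S=HU'S+T\,H\Sigma Q+\mathcal R+\zeta_1\tilde s_1'-\zeta_{T+1}\tilde s_T',\tag{A.2}$$
where $\mathcal R=\sum_{t<T}\zeta_{t+1}\eta_t'-TH\Sigma Q$. By (a), $\|\mathcal R\|=O_p(\sqrt{KT})$. Multiply (A.2) on the right by $G^{-1/2}$, and use (b), $|G^{-1/2}\tilde s_t|\le1$ and $\|(I-F)^{-1}\|\le C$. This gives $\|Z'SG^{-1/2}\|=O_p(\sqrt K)$. Lastly, $\mathbb E|Z'\mathbf 1|^2\le CKT$. ∎

The next lemma supplies the constants. Its proof uses the leave-one-out method of random matrix theory (Bai and Silverstein, 2010).

**Lemma A.3.** *Let $N\to\infty$, $m_0=4N^2/T^2$ and $\delta=N^{-1/4}+(N/T)^{1/2}$. For deterministic unit vectors $a_1,a_2$:*

*(a) $a_1'G^{-1}a_1=(m_0/N)\{1+O_p(\delta)\}$;*

*(b) $a_1'G^{-1}S'Ea_2=-(2N/T)\{a_1'a_2+O_p(\delta)\}$;*

*(c) $a_1'E'PEa_2=2N\{a_1'a_2+O_p(\delta)\}$;*

*(d) $a_1'G^{-1}S'\Lambda SG^{-1}a_1=\{1+o_p(1)\}/N$.*

For bounded $N\ge1$, parts (b) and (c) follow from Lemma A.2. By a subsequence argument they hold for every sequence $N$.

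*Proof.* The law of $E$ is invariant under right multiplication by orthogonal matrices. All four matrices therefore have the invariance required in (F3).

(a) For $i=1,2$ put
$$G_k=G-\tau_kg_kg_k',\qquad q_{ki}=g_k'G_k^{-i}g_k,\qquad m_i=\operatorname{tr}G^{-i}.$$
Apply (F2) to the two blocks $k\le9N$ and $9N<k\le18N$. Deleting one term leaves one block intact. So, with probability tending to one, $\|G_k^{-1}\|\le\kappa:=CN/T^2$ for all $k$. Note that $N\kappa$ is of the order of $m_0$.

By interlacing, $|\operatorname{tr}G_k^{-i}-m_i|\le\kappa^i$ on this event. Applying (F1) given $G_k$ and a union bound, we obtain, with probability tending to one,
$$\max_{k\le N^2}|q_{ki}-m_i|\le2\kappa^iN^{3/4}.\tag{A.3}$$
For the remaining indices we use
$$\mathbb E\big[q_{ki}\,1\{\|G_k^{-1}\|\le\kappa\}\big]\le N\kappa^i.\tag{A.4}$$

The Sherman–Morrison formula gives $G^{-1}g_k=G_k^{-1}g_k/(1+\tau_kq_{k1})$. Therefore
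$$N=\operatorname{tr}(G^{-1}G)=\sum_k\frac{\tau_kq_{k1}}{1+\tau_kq_{k1}} .$$
By (A.4), the terms with $k>N^2$ sum to $O_p(1)$. Comparing a monotone sum with its integral gives
$$\psi(m):=\sum_k\frac{\tau_km}{1+\tau_km}=\frac T\pi\int_0^\pi\frac{m\,dv}{m+2-2\cos v}+O(1)=T\sqrt{\frac m{m+4}}+O(1).$$
For $m\le CN\kappa$, the terms of $\psi(m)$ with $k>N^2$ sum to $O(1)$. Monotonicity and (A.3) now yield
$$\psi\big((m_1-2\kappa N^{3/4})_+\big)-O_p(1)\le N\le\psi\big(m_1+2\kappa N^{3/4}\big)+O_p(1).$$
Thus $m_1=m_0\{1+O_p(\delta)\}$, and (F3) proves (a).

(b) Telescoping $\tilde s_{t+1}\tilde s_{t+1}'-\tilde s_t\tilde s_t'$ gives
$$S'E+E'S+E'E=\tilde s_{T+1}\tilde s_{T+1}'-\tilde s_1\tilde s_1'.\tag{A.5}$$
Let $v$ be the average of the first $l=\lceil T/N\rceil$ vectors $\tilde s_t$. As $SG^{-1}S'$ is a projection, $v'G^{-1}v\le1/l$. Also $\mathbb E|\tilde s_1-v|^2\le Nl$. With Lemma A.2(b), this gives $\tilde s_1'G^{-1}\tilde s_1=O_p(N/T)$. Averaging the last $l$ vectors gives the same bound for $\tilde s_{T+1}$.

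Multiply (A.5) by $G^{-1}$, take traces, and use $\|E'E/T-I\|=O_p(\sqrt{N/T})$:
$$2\operatorname{tr}(G^{-1}S'E)=-Tm_0\{1+O_p(\delta)\}.$$
Since $\|G^{-1}S'E\|=O_p(N/T)$ by Lemma A.2(b), (F3) proves (b).

(c) By invariance and polarization we may take $a_1=a_2=\iota_1$. Let $E_1=E\iota_1$, and let $P_-$ project on $\mathbf 1$ and the last $N-1$ columns of $S$. Partitioned regression gives
$$E_1'PE_1=E_1'P_-E_1+\frac{(G^{-1}S'E)_{11}^2}{(G^{-1})_{11}} .$$
The first term is $\chi^2_N$, because $P_-$ is independent of $E_1$. The second is $N\{1+O_p(\delta)\}$ by (a) and (b).

(d) Let $Y=G^{-1}S'\Lambda SG^{-1}$. The sum
$$\sum_k\frac{\tau_k^i\,q_{k2}}{(1+\tau_kq_{k1})^2}$$
equals $m_1$ for $i=1$ and $\operatorname{tr}Y$ for $i=2$. Since $m_2\ge m_1^2/N$, (A.3) shows that $q_{k1}/m_0$ and $q_{k2}/m_2$ tend to one in probability, uniformly over $k\le N^2$. By (A.4), the other terms contribute $o_p(Nm_2/m_0^i)$. A dominated Riemann sum in $v=\pi k/(2N)$ shows that the sum is asymptotically equivalent to
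$$\frac{m_2}{m_0^i}\,\frac{2N}{\pi}\int_0^\infty\frac{v^{4-2i}}{(1+v^2)^2}\,dv=\frac{Nm_2}{2m_0^i},\qquad i=1,2 .$$
Taking the ratio of the two cases gives $\operatorname{tr}Y\xrightarrow{p}1$.

It remains to show that $\|Y\|=O_p(1/N)$, after which (F3) applies. Put $k_0=\lfloor N/9\rfloor$ and $\mathcal G_i=\sum_{k>k_0}\tau_k^ig_kg_k'$. By (F1), $\|\mathcal G_i\|=O_p(N(T/N)^{2i})$. Let $X$ have rows $g_1',\dots,g_{k_0}'$, and let $\mathcal T=\operatorname{diag}(\tau_1,\dots,\tau_{k_0})$. Then
$$G^{-1}X'\mathcal TX=I-G^{-1}\mathcal G_1$$
has norm $O_p(1)$. By (F2), $X$ has a right inverse of norm $O_p(N^{-1/2})$. Therefore
$$\|Y\|\le\|G^{-1}X'\mathcal T\|^2+\|G^{-1}\|^2\|\mathcal G_2\|=O_p(1/N).\qquad∎$$

**Lemma A.4.** *For deterministic $a$ with $|a|\le C$,*
$$a'(Z'Z-T\Omega)\Omega^{-1}Z'e=T\sum_{j\ge1}\operatorname{tr}(F^j)\,a'\mathbb E(\zeta_te_{t-j})+O_p(T\sqrt K).$$

*Proof.* Put $X_t=a'\zeta_t$ and $\zeta_t^\circ=\Omega^{-1/2}\zeta_t$. The left side is $f'g$, where
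$$f=\sum_t\big(X_t\zeta^\circ_t-\mathbb EX_t\zeta_t^\circ\big),\qquad g=\sum_te_t\zeta_t^\circ .$$
The Gaussian fourth-moment formula gives
$$\mathbb Ef'g=\sum_{t,l}\big\{\mathbb E(X_te_l)\,\mathbb E(\zeta_t^{\circ\prime}\zeta_l^\circ)+\mathbb E(X_t\zeta_l^{\circ\prime})\,\mathbb E(\zeta_t^\circ e_l)\big\}.$$
Both terms vanish unless $j=t-l\ge1$. In that case $\mathbb E(\zeta_t^{\circ\prime}\zeta^\circ_l)=\operatorname{tr}F^j$, and the second term is $O(\bar\phi^j)$. So $\mathbb Ef'g$ equals the stated leading term up to $O(T+K)$.

For the variance,
$$\operatorname{Var}(f'g)=\sum_{i,k}\big\{\mathbb E(f_if_k)\mathbb E(g_ig_k)+\mathbb E(f_ig_k)\mathbb E(g_if_k)+\operatorname{cum}(f_i,g_i,f_k,g_k)\big\}.$$
Every unit linear combination of the entries of $(f,g)$ is a centred Gaussian quadratic form whose matrix has bounded norm and rank $O(T)$. The covariance matrix of $(f,g)$ thus has norm $O(T)$, and the first two sums are $O(KT^2)$. Each cumulant is a fixed combination of traces of products of four such matrices, so it is $O(T)$. The variance is therefore $O(KT^2+K^2T)=O(KT^2)$. ∎

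### A.2 Proofs of Main Results

*Proof of Theorem 1.* The bound on $b$ follows from Lemma A.1. Partitioned regression gives
$$\hat\theta-\theta=D_s'\hat\pi+D_\zeta'\hat\gamma,\qquad\hat\gamma=(Z'MZ)^{-1}Z'Me,\qquad\hat\pi=\tilde\pi-G^{-1}S'Z\hat\gamma,$$
where $\tilde\pi=G^{-1}S'e$.

By Lemma A.2, $Z'Z/T-\Omega$ and $Z'e/T$ have norm $O_p(\sqrt{K/T})$, while $Z'PZ/T$ and $Z'Pe/T$ have norm $O_p(K/T)$. Expanding the inverse, we obtain, in Euclidean norm,
$$\Omega\hat\gamma=\frac{Z'e}{T}-\frac{Z'Pe}{T}-\frac{(Z'Z-T\Omega)\Omega^{-1}Z'e}{T^2}+O_p\big((K/T)^{3/2}\big).\tag{A.6}$$
Moreover,
$$|\hat\pi-\tilde\pi|\le\|G^{-1/2}\|\,\|PZ\|\,|\hat\gamma|=O_p\big(K\sqrt N/T^{3/2}\big)=O_p(\epsilon_T).\tag{A.7}$$

In what follows, $a$ is any bounded deterministic vector of suitable dimension. Given $E$, the variable $a'G^{-1}S'e^\perp$ is centred normal with variance at most $C\|G^{-1}\|$. Together with Lemma A.3(b), this gives
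$$a'\tilde\pi=-2N\,a'\lambda/T+O_p(\epsilon_T).\tag{A.8}$$

Next expand $a'U'Pe$ using $U=EQ'\Sigma+U^\perp$ and $e=E\lambda+e^\perp$. Lemma A.3(c) handles the term that is quadratic in $E$. Given $E$, the two cross terms are centred with variance at most $C\|PE\|^2$. The last term has conditional mean $(N+1)a'\mathbb E(u_te_t^\perp)$ and variance $O(N+1)$. Hence
$$a'U'Pe=2N\,a'\Sigma Q\lambda+N\,a'\mathbb E(u_te^\perp_t)+O_p(T\epsilon_T).\tag{A.9}$$

Now multiply (A.2) by $a'$ on the left and by $\tilde\pi$ on the right. We have $S\tilde\pi=Pe-\mathbf 1\mathbf 1'e/T$, and the terms involving $\mathbf 1\mathbf 1'e/T$ contribute $O_p(1)$. Since $|\tilde\pi|=O_p(K/T)$, the term in $\mathcal R$ is $O_p(T\epsilon_T)$. The boundary terms are $O_p(\sqrt K)$, because $a'\zeta_t=O_p(1)$ and $|\tilde s_t'\tilde\pi|\le|Pe|$. Thus
$$a'(I-F)Z'Pe=a'HU'Pe+T\,a'H\Sigma Q\tilde\pi+O_p(T\epsilon_T).$$
Insert (A.8) and (A.9). The two terms $\pm2Na'H\Sigma Q\lambda$ cancel. Replacing $a$ by $(I-F')^{-1}a$ gives
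$$a'Z'Pe=N\,a'(I-F)^{-1}H\,\mathbb E(u_te_t^\perp)+O_p(T\epsilon_T)=N\sum_{j\ge1}a'\mathbb E(\zeta_te^\perp_{t-j})+O_p(T\epsilon_T).$$
Substitute this and Lemma A.4 into (A.6), and add (A.7) and (A.8). This is the stated expansion. ∎

*Proof of Theorem 2.* For $a\in\mathbb R^p$, the vector $D_\zeta Ja$ contains the entries $a_1-a_2,\dots,a_{p-1}-a_p,a_p$, because $p_2>p$. The eigenvalues of $V$ therefore lie in $[c,C]$.

Write $a_s=D_sJa$ and $a_\zeta=D_\zeta Ja$. Block inversion gives
$$\frac{a'\hat Va}{T\hat\sigma^2}=a_s'G^{-1}a_s+(a_\zeta-Z'SG^{-1}a_s)'(Z'MZ)^{-1}(a_\zeta-Z'SG^{-1}a_s).\tag{A.10}$$
By Lemma A.2, $T\|G^{-1}\|$, $\|Z'SG^{-1}\|$ and $\|Z'MZ/T-\Omega\|$ are $o_p(1)$, and $T\hat\sigma^2=e'e-O_p(K)$. Hence $\hat V-V\xrightarrow{p}0$.

Put $\xi_T=V^{-1/2}J'D_\zeta'\Omega^{-1}Z'e/\sqrt T$. Each unit linear combination of its entries is a centred Gaussian quadratic form with variance one, whose matrix has norm $O(T^{-1/2})$. Diagonalizing the form and applying Lyapunov's theorem gives $\xi_T\xrightarrow{d}\mathcal N(0,I_p)$. By Theorem 1,
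$$\mathrm{Wald}=\{1+o_p(1)\}\,\big|\xi_T-V^{-1/2}J'b/\sqrt T+O_p(\sqrt T\epsilon_T)\big|^2 .$$
In (a) the remainder vanishes, and $\nu_T\le CK^2/T$ gives the special case. In (b) the bias term has norm at least $cK/\sqrt T\to\infty$, while the remainder is $o_p(K/\sqrt T)$. ∎

*Proof of Theorem 3.* (a) Here $e_t^\perp=0$ and $\lambda's_t=\iota_1'(z_{t-1}-\sum_j\Phi_jz_{t-1-j})$. Under $H_0$ we have $(\Phi_j)_{12}=0$, so no lag of $x$ appears.

(b) Let $\mathcal O_t$ be the span of $B'z_{t-p-1}$ and the $\Delta z_{i,t-j}$ with $p<j<p_i$. Since $p_i\ge2p$, the error correction form shows that the span of $\zeta_t$ contains $u_{t-1},\dots,u_{t-p}$ and $\mathcal O_t$. Counting dimensions, it is their orthogonal sum.

For $j>p$, the projection of $a'u_{t-j}$ on $\zeta_t$ therefore lies in $\mathcal O_t$ and involves none of the first $p$ lags. For $j\le p$, the projection is $a'u_{t-j}$ itself. Its coefficient on $x_{t-k}$, $k\le p$, is zero if $k<j$, is $a'\iota_2$ if $k=j$, and is $-a'A_{k-j}\iota_2$ if $k>j$.

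For $a=\iota_1$, all these coefficients vanish under $H_0$. Thus $J'b^S=0$. Put $v_k=\omega'(I-\sum_{i<k}A_i)\iota_2$. As $e_t^\perp=(\iota_1-\omega)'u_t$, the second term of $b^U$ contributes $-v_k$ to $(J'b^U)_k$. Since $\omega'\alpha=0$, we have $\omega'\sum_iA_i=\omega'$. The coefficient of $x_{t-k}$ in $\lambda's_t$ is therefore $\omega'\sum_{i\ge k}A_i\iota_2=v_k$. The total is $2v_k-v_k=v_k$. ∎

For $p=1$, the same calculation without $H_0$ shows that the block of $b$ belonging to $z_{t-1}$ is $(\operatorname{tr}F+N)\iota_1+N\omega$. Since $\operatorname{tr}F+N=\operatorname{tr}A_1$, applying this to each equation gives (1) with $\mathcal P=\Sigma QQ'$.

*Proof of Theorem 4.* Each half of the sample satisfies Assumption 1, because $\zeta_t$ is stationary and the constant absorbs the starting value of $s_t$. Apply Theorem 1 to the full sample and to both halves. The linear terms of the halves average to that of the full sample, and their biases are twice as large. Hence
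$$\sqrt TV^{-1/2}(\tilde\beta-\beta)=\xi_T+O_p(\sqrt T\epsilon_T).$$
The limits of $\xi_T$ and $\hat V-V$ were obtained in the proof of Theorem 2 without using $H_0$. ∎

*Proof of Theorem 5.* We first isolate the sum of the tested coefficients. The hypotheses give $D_\zeta J\mathbf 1=0$. Hence $h\ne0$ by Lemma A.1, and $\mathbf 1'\hat\beta=h'\hat\pi$. Rotate $Q$ so that $h=|h|\iota_1$ and $\lambda=(\lambda_1,\lambda_2,0,\dots,0)'$. Then $\varrho_T=\lambda_1/\sigma$.

Let $t_0$ be the $t$-ratio of $\mathbf 1'\hat\beta$. By (A.10) and Lemmas A.2 and A.3(a), its standard error is $\sigma|h|\sqrt{m_0/N}\{1+o_p(1)\}$. The bilinear version of (A.10) shows that its estimated correlations with $\hat\beta_1,\dots,\hat\beta_{p-1}$ are $O_p(\sqrt{K/T})$. The proof of Theorem 2 applies to these $p-1$ coefficients. Writing $\xi_T\in\mathbb R^{p-1}$ for their standardized linear term, we obtain
$$\mathrm{Wald}=\{1+o_p(1)\}\big(t_0^2+|\xi_T+o_p(1)|^2\big).\tag{A.11}$$

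We next expand $t_0$. By (A.7) and $K=o(\sqrt T)$, we have $\hat\pi_1-\tilde\pi_1=o_p(\sqrt{m_0/N})$. Let $E_i$ and $S_i$ denote the columns of $E$ and $S$, and write $e=\lambda_1E_1+e^\circ$ with $e^\circ=\lambda_2E_2+e^\perp$. By Lemma A.3(b), the first part contributes $-\lambda_1\sqrt{m_0}\{1+o_p(1)\}$ to $\tilde\pi_1$.

For the second part, let $\pi^\circ=G^{-1}S'e^\circ$. Let $W$ be $S$ without its second column, and put $\ell=W(W'W)^{-1}\iota_1$. The normal equations give
$$\pi_1^\circ=\ell'(e^\circ-\pi_2^\circ S_2).$$
Lemma A.3(a) and (d), applied to $W$, show that $N|\ell|^2/m_0$ and $N\ell'\Lambda\ell$ tend to one in probability. In particular $\ell'S_2=O_p(N^{-1/2})$. As in (A.8), $\pi_2^\circ=-\sqrt{m_0}\{\lambda_2+o_p(1)\}$. Therefore
$$\pi_1^\circ=\lambda_2\big(\ell+\sqrt{m_0}\,L'\ell\big)'E_2+\ell'e^\perp+o_p\big(\sqrt{m_0/N}\big).\tag{A.12}$$

Condition on all columns of $E$ other than the second. The leading term of (A.12) is then exactly centred normal. Since $\ell'\mathbf 1=0$, (A.1) shows that its variance is
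$$\lambda_2^2\big\{(1-\sqrt{m_0})|\ell|^2+m_0\,\ell'\Lambda\ell\big\}+(\sigma^2-|\lambda|^2)|\ell|^2=\frac{\sigma^2m_0}{N}\big\{1+R^2-2\varrho_T^2+o_p(1)\big\}.$$
Let $\mathcal Z_T\sim\mathcal N(0,1)$ be this term after standardization. (If the term is identically zero, take any standard normal variable.) Then
$$t_0=-\sqrt N\varrho_T\{1+o_p(1)\}+\sqrt{1+R^2-2\varrho_T^2}\;\mathcal Z_T+o_p(1).$$
This proves (b).

For (a), it remains to show that $\mathcal Z_T$ and $\xi_T$ are asymptotically independent. Represent all the randomness by a standard Gaussian vector $\varepsilon$ whose blocks include the columns of $E$ and, if it is nonzero, the standardized $e^\perp$. By (A.12), $\mathcal Z_T=v'\varepsilon$. Here the unit vector $v$ is supported on the blocks of $E_2$ and $e^\perp$ and depends only on the other columns of $E$. Hence $\varepsilon^*=\varepsilon-\mathcal Z_Tv$ is independent of $\mathcal Z_T$.

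Each entry of $\xi_T$ has the form $\varepsilon'\mathcal B\varepsilon/\sqrt T$, with $\mathcal B$ deterministic, symmetric and bounded. Replacing $\varepsilon$ by $\varepsilon^*$ changes it by $o_p(1)$, provided that $v'\mathcal B\varepsilon=o_p(\sqrt T)$. To verify this, note that
$$|\nabla\ell|\le\|E\|\,\|(W'W)^{-1}\|=O_p\big(\sqrt{N/T}\big)\,|\ell|,\qquad|\nabla L'\ell|\le|\ell| .$$
As $\varrho_T\to0$, the normalizing constant of $v$ is of the order of $|\ell|$. So applying $\nabla$ to either block of $v$ gives a vector of norm $O_p(\sqrt{N/T})$.

The nonzero eigenvalues of $\nabla'\nabla$ are $1/\tau_k\ge4k^2/T^2$. Each block of $v$ is therefore within $o_p(1)$ of the deterministic subspace spanned by $\mathbf 1$ and the eigenvectors with $k\le T(N/T)^{1/4}$. This subspace has dimension $o(T)$. The corresponding block of $\mathcal B\varepsilon$ has norm $O_p(\sqrt T)$, and its projection on the subspace has norm $o_p(\sqrt T)$. Thus $v'\mathcal B\varepsilon=o_p(\sqrt T)$, and (A.11) gives (a).

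Finally, if $y$ does not error-correct, then $R^2=1$. Also $J'D_s'\lambda=0$ by the proof of Theorem 3(a), so $\varrho_T=0$. Part (c) now follows from (a). ∎
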